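# Tight Trade-offs between Alignment Regret and Kernel Evaluations for Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many kernel evaluations online kernel selection requires for classification with the hinge loss. Suppose that there are $K$ candidate kernels, the best has alignment at most $A$, competitors have norm at most $U$, and the learner may make $B$ kernel evaluations per round. We prove that the optimal high-probability regret over $T$ rounds is

$$\tilde\Theta\Big(\min\Big\{A,\ U\Big(\sqrt A+\frac{A}{\sqrt B}+A^{3/4}\Big(\frac KB\Big)^{1/4}\Big)\Big\}+\min\Big\{T,\frac KB\Big\}\Big).$$

Thus regret $\tilde O(\sqrt A)$ needs $\tilde\Omega(KA)$ evaluations per round. Liao and Li asked whether $O(A)$ time suffices, and the answer is negative unless $K$ is small. The main step shows that no criterion for evaluating kernels is substantially cheaper than training. One kernel may separate 99% of the data with margin $1/U$, while no other kernel allows an error below 49%. Finding that kernel can still require $\tilde\Omega(KU^4)$ evaluations, which is the cost of training all $K$ classifiers.

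**Keywords:** Model selection · Online learning · Kernel method · Query complexity.

## 1 Introduction

Choosing the kernel is the basic model selection problem of kernel methods. In the online version, examples $(\mathbf x_t,y_t)$ arrive one at a time. In round $t$ the learner selects a kernel from $\mathcal K=\{\kappa_1,\dots,\kappa_K\}$ and uses it to make a prediction $\hat y_t\in\mathbb R$. Let $\mathbb H_i$ be the ball of radius $U$ in the RKHS of $\kappa_i$, and let $\ell$ be the hinge loss. The regret is

$$\mathrm{Reg}_T(\mathbb H_i)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).\tag{1}$$

The obvious method trains a separate learner for every kernel. Two lines of work try to avoid this expense. One scores kernels by a criterion that needs no training, such as kernel alignment [8, 7]. The other trains only a few kernels in each round [17].

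Liao and Li [15] connected the two. They bounded the regret by a variant $A$ of the alignment of the best kernel, which is small when that kernel fits the labels. For constant $U$, they obtained regret $\tilde O(\sqrt A)$ in $O(KT)$ time per round, and regret $\tilde O(\sqrt{KA})$ in $O(T/K)$ time. They asked whether regret $O(\sqrt A)$ is possible in $O(A)$ time. A later algorithm [14] with $B\le KA$ support vectors has expected regret $\tilde O(A\sqrt{K/B})$, which answers the question up to logarithms when $K$ is a constant.

What remains is the part of the question that concerns selection. Can a learner recognize a good kernel without paying to train the bad ones? We show that in general it cannot, and we find the exact price. Define

$$\Psi(A)=\sqrt A+\frac A{\sqrt B}+A^{3/4}\Big(\frac KB\Big)^{1/4},\qquad \mathcal R=\min\{A,U\Psi(A)\}+\min\Big\{T,\frac KB\Big\}.\tag{2}$$

Our results are the following.

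- A simple algorithm has regret $\tilde O(\mathcal R)$ with high probability, in $\tilde O(B)$ time per round (Theorem 1 and Corollary 1).
- Finding a kernel whose optimal hinge risk is within $\epsilon$ of the best takes $\tilde\Omega(K(U/\epsilon)^4)$ kernel evaluations, whatever the criterion and the sample size. At constant accuracy, this holds even when one kernel is almost perfect and the others are almost useless (Theorem 2).
- Every online kernel selection algorithm has regret $\tilde\Omega(\mathcal R)$ with probability at least $1/2$ on some sequence. This remains true if it may combine polylogarithmically many kernels in each prediction (Theorem 3).

In particular, for constant $U$ and $K\le A^2$, the optimal regret with $A$ evaluations per round is $\tilde\Theta(K^{1/4}\sqrt A)$.

### 1.1 Related work

Yang et al. [17] introduced online kernel selection and proved an $O(\sqrt{KT})$ regret bound. Li and Liao studied worst-case regret under a memory budget [12], alignment bounds for one kernel under eigenvalue decay [13], and data-dependent bounds under a memory budget [14]. The lower bounds in [12, 14] have the form $T/\sqrt B$ or its small-loss analogue for a smooth loss. They measure the cost of representing one hypothesis, and do not couple $K$ with $B$.

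Cesa-Bianchi et al. [6] proved lower bounds on the number of kernel evaluations needed to train a predictor, and Fernandez et al. [9] obtained tight bounds for ridge regression. We use their access model, and their device of making informative entries rare. A lower bound for training does not give one for selection, because assessing a model can be easier than fitting it. For the square loss, Kong and Valiant [11] estimate the optimal risk from polynomially fewer examples than learning requires. Backurs et al. [1] proved conditional hardness of computing the SVM objective to very high precision. Our bound is unconditional and holds at constant precision.

Behnezhad et al. [2] proved an almost quadratic lower bound for estimating matching size. They also use a layered instance, and face the same obstacle of short cycles; our construction and analysis are different. We borrow the interplay between limited independence and sparse subgraphs from lower bounds for constraint satisfaction [3]. We also use the known fact that a balanced sign vector, mixed with rare extreme vectors, can be three-wise uniform (see [4]). Our algorithm combines the margin Perceptron [10] with prediction under limited advice [16].

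## 2 Problem Setting

Let $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$ be a sequence fixed in advance, with $y_t\in\{-1,1\}$ and $T\ge3$. Each kernel satisfies $\kappa_i(\mathbf x,\mathbf x)=1$ and has RKHS $\mathcal H_i$. Let $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$ and $\ell(p,y)=\max\{0,1-yp\}$. Write

$$L_T(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t),\qquad L^*=\min_{i}\min_{f\in\mathbb H_i}L_T(f).$$

Let $\mathrm{clip}(p)$ be the point of $[-1,1]$ nearest to $p$. Then

$$\ell(p,y)\ge\ell(\mathrm{clip}(p),y)=1-y\,\mathrm{clip}(p).\tag{3}$$

**Definition 1 (Alignment [15]).** *Let $\mathbf Y$ be the label vector and $\mathbf K_{\kappa_i}$ the kernel matrix. The alignment of $\kappa_i$ is*

$$\mathcal A(\mathcal I_T,\kappa_i)=T-\frac1T\mathbf Y^\top\mathbf K_{\kappa_i}\mathbf Y=\min_{v\in\mathcal H_i}\sum_{t=1}^T\|y_t\kappa_i(\mathbf x_t,\cdot)-v\|^2.$$

The minimizer $v_i=\frac1T\sum_ty_t\kappa_i(\mathbf x_t,\cdot)$ has norm at most $1$ and satisfies $L_T(v_i)=\mathcal A(\mathcal I_T,\kappa_i)$. Hence $L^*\le\min_i\mathcal A(\mathcal I_T,\kappa_i)$ when $U\ge1$.

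**Definition 2 (Budget and sparsity).** *An algorithm accesses instances only through evaluations $\kappa_i(\mathbf x_s,\mathbf x_{s'})$ on instances that have already arrived. It has budget $B$ if it makes at most $B$ evaluations per round. It is $m$-sparse if, before predicting in round $t$, it evaluates at most $m$ different kernels at $\mathbf x_t$.*

Selection algorithms are the $1$-sparse algorithms. After predicting, they may evaluate any kernels. We do not restrict their memory, their other computation, or the form of their predictions. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the parameters of the statement.

## 3 A High-probability Regret Bound for Every Budget

### 3.1 Algorithm

Suppose that each kernel is trained in a fraction $\rho$ of the rounds. About $\rho K$ kernels are then evaluated per round. If the best kernel needs only about $\rho L^*$ support vectors, every kernel can be capped at that size. Exploration then costs about $\rho^2KL^*$ evaluations, while the regret is about $U\sqrt{L^*/\rho}$. This balance produces the exponent $1/4$ in (2).

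Given $L\ge\max\{1,L^*\}$ and $\delta\in(0,1)$, set $\Lambda=\ln(4KT/\delta)$, $B_0=B/(84\Lambda^2)$, and

$$\rho=\min\Big\{1,\frac{B_0}L,\sqrt{\frac{B_0}{KL}},\frac{B_0}{KU^2}\Big\},\quad \lambda=\min\Big\{1,\frac U{\sqrt{\rho L}}\Big\},\quad M=\big\lfloor20\Lambda\max\{\rho L,U^2\}\big\rfloor+1.$$

**Algorithm 1** (Online kernel selection with sampled exploration)

Initialize $f_i=0$ and $w_i=1$ for all $i$. In round $t=1,\dots,T$:

1. Draw $I_t$ with probabilities $p_{t,i}\propto w_i$. Predict $\hat y_t=\mathrm{clip}(f_{I_t}(\mathbf x_t))$ and receive $y_t$.
2. Put each $i$ into a set $J_t$ independently with probability $\rho$.
3. If $|J_t|>2\rho K+\Lambda$, set $J_t=\emptyset$.
4. For each $i\in J_t$, compute $c_{t,i}=\ell(\mathrm{clip}(f_i(\mathbf x_t)),y_t)$ and multiply $w_i$ by $e^{-\lambda c_{t,i}/2}$.
5. For each $i\in J_t$, if $y_tf_i(\mathbf x_t)<1$ and $f_i$ has been updated fewer than $M$ times, add $\lambda y_t\kappa_i(\mathbf x_t,\cdot)$ to $f_i$.

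### 3.2 Regret Bound and Time Complexity

**Theorem 1.** *Let $U\ge1$ and $B\ge84\Lambda^2U^2$. Algorithm 1 is $1$-sparse and has budget $B$. With probability at least $1-\delta$, for all $i$,*

$$\mathrm{Reg}_T(\mathbb H_i)=\tilde O\Big(U\Psi(L)+U^2+\frac{KU^4}B\Big).$$

**Corollary 1.** *Let $U\ge1$, $1\le A\le T$ and $B\ge84\Lambda^2$. There is a $1$-sparse algorithm with budget $B$ such that, whenever $\min_i\mathcal A(\mathcal I_T,\kappa_i)\le A$, with probability at least $1-\delta$ we have $\mathrm{Reg}_T(\mathbb H_i)=\tilde O(\mathcal R)$ for all $i$.*

All proofs are in the supplementary material below. The weights can be kept in a binary tree, and $J_t$ can be generated by geometric skips. After initialization, the time per round is therefore $\tilde O(B)$, counting an evaluation as one step.

*Remark 1 (unknown $L$).* Let $R(L)$ be the bound of Theorem 1. Try $L=1,2,4,\dots$, restarting when the algorithm's loss in the current epoch exceeds $L+R(L)$. The proof of Theorem 1 holds for all prefixes at once. So, with high probability, an epoch ends only if the best competitor has lost more than $L$ in it, and each epoch has regret at most $R(L)+2$. The total is $\tilde O(R(1+2L^*))$.

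## 4 The Cost of Evaluating a Kernel

### 4.1 Warm-up

An instance will consist of signs $z\in\{\pm1\}^D$ and addresses $a\in[n]^D$. The addresses are uniform and independent of everything else. With orthonormal vectors $\mathbf e_0$ and $\mathbf e_{j,\alpha}$, put

$$\mathbf x=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt D}\sum_{j=1}^Dz_j\mathbf e_{j,a_j}\Big),\qquad \langle\mathbf x,\mathbf x'\rangle=\frac12+\frac1{2D}\sum_{j=1}^Dz_jz'_j\mathbb I_{a_j=a'_j}.\tag{4}$$

We use the linear kernel. An evaluation says something about the signs only when two addresses collide. On the other hand, the constant function and $h=\sum_jz_j$ are linear in $\mathbf x$. The function $\gamma-sh$ is represented by a vector of squared norm

$$2\gamma^2+2s^2D^2n.\tag{5}$$

We want a *good* distribution, in which $h$ predicts the label, and a *decoy*, in which nothing does. There are two obstacles.

(i) A good linear classifier forces the class means to differ, and a cheap statistic detects this. The decoy must have the same class means.

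(ii) An adaptive algorithm can follow collisions from one example to another. With about $n^{3/2}$ evaluations it can also find cycles of collisions.

We arrange the signs in levels. The class means differ only on the bottom level, and the two distributions differ only on the top level. Every correlation above the bottom level involves at least four signs on nearby levels. Any evidence about the top level must then be exponentially large or contain a dense pattern of collisions. We show that finding either takes nearly $n^2$ evaluations.

### 4.2 Construction

For a law $P$ on a sign cube, write $\hat P(S)=\mathbb E_P\prod_{j\in S}z_j$. Call $P$ *flat* if $\hat P(S)=0$ whenever $|S|\in\{2,3\}$. Let $\mathrm{sum}(u)$ be the sum of the entries of $u$.

**Lemma 1.** *Let $r$ be a positive multiple of $4$ and let $k=r^2$.*

*(i) There are flat laws $P,P'$ of a pair $(u,u')\in\{\pm1\}^k\times\{\pm1\}^k$, with $P'\le2P$, and a number $\nu\ge r/6$, with the following properties. Under $P$ every sign has mean $0$. Under $P'$ the signs of $u$ have mean $\nu/k$ and those of $u'$ have mean $-\nu/k$. Under both laws, $\mathbb E|\mathrm{sum}(u)+\mathrm{sum}(u')|=2$.*

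*(ii) For every even $\mu\in[0,r/2]$ there is an exchangeable flat law $C_\mu$ on $\{\pm1\}^k$ with $\mathbb E|\mathrm{sum}(u)-\mu|\le2$. Under $C_0$ every sign has mean $0$.*

Fix $n\ge8$ and $\eta\in(0,1/6]$. Let $H=2\lceil2\ln^2n\rceil$. Let $\mu$ be the least even integer with $\mu\ge8(H+1)/\eta$, and let $r$ be the least multiple of $4$ with $r\ge48H\mu/\eta$. Let $\bar\mu\in(0,2\mu]$ be the mean of $\mathrm{sum}(u)$ under $C_\mu$, and put $\theta=\bar\mu/(\nu+H\bar\mu)$. Then

$$\theta\nu=(1-H\theta)\bar\mu,\qquad \theta\le\frac{\bar\mu}{\nu}\le\frac{\eta}{4H}.\tag{6}$$

The sign vector is made of $H+1$ *pieces*, placed on levels $0,\dots,H$. Each piece has a *plain* law and a *biased* law. The index $b=1$ denotes the good distribution and $b=0$ the decoy.

- Piece $l\in[H]$ is a pair $(u,u')$, with $u$ on level $l-1$ and $u'$ on level $l$. Its plain law is $P$ and its biased law is $P'$.
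- Piece $H+1$ is one vector of $k$ signs on level $H$. If $b=1$, its plain and biased laws are $C_0$ and $C_\mu$. If $b=0$, they are the laws of $u$ under $P$ and under $(1-\bar\mu/\nu)P+(\bar\mu/\nu)P'$.

In both cases the biased last piece is flat, and its signs have mean $\bar\mu/k$.

If $y=1$, all pieces are plain. If $y=-1$, exactly one piece is biased: each $l\in[H]$ with probability $\theta$, and $H+1$ with probability $1-H\theta$. Given this choice, the pieces are independent.

Every level $l\ge1$ now holds two vectors of $k$ signs. We list them in an order decided by an independent fair coin for that level. This defines a law $\pi_{b,y}$ on $\{\pm1\}^D$, where

$$D=(2H+1)k=O(\eta^{-4}\ln^{10}n).$$

Let $\mathcal D_{b,y}$ be the resulting law of the instance (4).

**Lemma 2.** *For $b\in\{0,1\}$ and $y\in\{\pm1\}$:*

*(i) $(1-\eta)\mathcal D_{0,1}\le\mathcal D_{0,-1}\le(1+\eta)\mathcal D_{0,1}$.*

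*(ii) The function $f^*=1-2h/\mu$ satisfies $\mathbb E_{\mathcal D_{1,y}}\ell(f^*(\mathbf x),y)\le\eta$.*

*(iii) If $S$ avoids level $H$, then $\hat\pi_{0,y}(S)=\hat\pi_{1,y}(S)$.*

*(iv) If the highest level met by $S$ is $l\ge1$ and $\hat\pi_{b,y}(S)\ne0$, then $S$ has at least four coordinates on levels $\ge l-2$.*

### 4.3 Lower Bound

We give the algorithm a stronger oracle. A *query* $(s,t)$ with $s\ne t$ returns every coordinate $j$ such that $a_{s,j}=a_{t,j}$, together with the products $z_{s,j}z_{t,j}$. By (4), this determines the kernel value.

Let $R$ be the set of examples that take part in a query with a nonempty answer. For a set $W$ of examples, count its repeated addresses by

$$\mathrm{rep}(W)=\sum_{j=1}^D\big(|W|-|\{a_{t,j}:t\in W\}|\big).$$

Put $\xi=1/\ln n$ and $q=cn^2/D^2$, where $c>0$ is a small absolute constant.

**Lemma 3.** *Fix any finite number of examples, their labels and their signs. If a deterministic algorithm makes at most $q$ adaptive queries, then with probability at least $0.99$ over the addresses,*

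$$|R|\le n\quad\text{and}\quad \mathrm{rep}(W)<(2-\xi)|W|\ \text{ for all nonempty }W\subseteq R.\tag{7}$$

**Lemma 4.** *Fix the labels and draw $\mathbf x_t\sim\mathcal D_{b,y_t}$ independently. For any algorithm that makes at most $q$ queries, the laws of its transcript for $b=0$ and $b=1$ are within total variation distance $0.01$.*

Now let an instance consist of $K$ blocks, and let $\kappa_i$ be the linear kernel on block $i$. Given the label $y$, the blocks are independent. Under $\mathbb P_i$, block $i$ has law $\mathcal D_{1,y}$ and the others have law $\mathcal D_{0,y}$. Under $\mathbb P_0$, all blocks are decoys.

**Theorem 2.** *Let $K\ge2$. Consider a procedure that is given any number of i.i.d. examples, sees their labels, makes at most $Q$ adaptive kernel evaluations, and outputs a kernel.*

*(a) Fix $\eta\in(0,1/6]$ and let $U$ be large. There are distributions $\mathbb P_1,\dots,\mathbb P_K$ such that under $\mathbb P_i$:*

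- *some $f\in\mathbb H_i$ has expected hinge loss at most $\eta$;*
- *every classifier using only the features of one other kernel has error at least $1/2-\eta$;*
- *all $K$ kernels have the same expected alignment.*

*If the procedure outputs $\kappa_i$ with probability at least $2/3$ under each $\mathbb P_i$, then $Q=\tilde\Omega(KU^4)$.*

*(b) Let $U\ge2$ and $\epsilon\le1/4$, with $U/\epsilon$ large. Suppose that for all kernels and distributions, with probability at least $2/3$, the procedure outputs a kernel $\kappa_i$ whose optimal expected hinge loss over $\mathbb H_i$ is within $\epsilon$ of the best. Then $Q=\tilde\Omega(K(U/\epsilon)^4)$.*

*Remark 2.* Both bounds are tight. The average loss of projected online gradient descent on $\tilde O(U^2/\epsilon^2)$ examples estimates the optimal risk of one kernel to within $\epsilon$, using $\tilde O((U/\epsilon)^4)$ evaluations. At the statistical accuracy $\epsilon=U/\sqrt N$ of a sample of size $N$, the lower bound is $\tilde\Omega(KN^2)$, the total size of all kernel matrices. Alignment is still useful for bounding regret, but part (a) shows that it need not distinguish good kernels from bad ones.

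## 5 Regret–Time Trade-off

The next theorem matches Corollary 1. It holds even if the learner only has to compete with the kernel of minimal alignment, as in the question of [15].

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $U\ge2$, $1\le A\le T$ and $K,B,m\ge1$. Put $\Gamma=C(m\ln T)^C$ and suppose that $\mathcal R\ge\Gamma$. There are $K$ kernels such that every $m$-sparse algorithm with budget $B$ has a sequence $\mathcal I_T$ on which the alignment has a unique minimizer $\kappa_{i^*}$, $\mathcal A(\mathcal I_T,\kappa_{i^*})\le A$, and*

$$\mathbb P\big[\mathrm{Reg}_T(\mathbb H_{i^*})\ge\mathcal R/\Gamma\big]\ge\tfrac12.$$

Each term of (2) has its own cause. The term $\sqrt A$ is statistical. The term $A/\sqrt B$ is the cost of computing one prediction. The term $A^{3/4}(K/B)^{1/4}$ is the cost of evaluating the candidates. The term $K/B$ is the time needed to look at each candidate once. Substituting into (2) gives the following.

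**Corollary 2.** *Let $U\ge2$ be a constant, $A=T^{\Omega(1)}$ and $K=T^{O(1)}$. Consider high-probability regret bounds for selection algorithms.*

*(i) Regret $\tilde O(\sqrt A)$ is attainable if and only if $B=\tilde\Omega(KA)$.*

*(ii) If $B=A$ and $K\le A^2$, the optimal regret is $\tilde\Theta(K^{1/4}\sqrt A)$.*

*Remark 3 (comparison).* When $A=\Theta(T)$, part (i) shows that the exhaustive $O(KT)$-time algorithm of [15] is essentially optimal among selection algorithms with its regret. The $\tilde O(\sqrt{KA})$ regret that [15] obtains in $O(T/K)$ time needs only $\tilde O(A/K)$ time when $K\le A$. For $K/A\le B\le KA$, the bound $A\sqrt{K/B}$ of [14] exceeds $\Psi(A)$ by a factor of order $\min\{\sqrt K,(KA/B)^{1/4}\}$.

## 6 Conclusion

We have characterized the high-probability regret of online kernel selection in terms of the alignment, the norm, the number of kernels and the evaluation budget. The lower bound rests on the fact that, in the worst case, evaluating a kernel costs about as much as training with it.

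The results have three limits. The logarithmic factors are large, so the statements are asymptotic. The lower bounds concern access through kernel evaluations, and do not cover methods that read the coordinates of the instances. Finally, each decoy carries a little information about the label, so our argument weakens polynomially in $m$ and does not constrain algorithms that combine all the kernels in every prediction.

## References

1. Backurs, A., Indyk, P., Schmidt, L.: On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In: NeurIPS (2017)
2. Behnezhad, S., Roghani, M., Rubinstein, A.: Approximating maximum matching requires almost quadratic time. In: STOC (2024)
3. Benabbas, S., Georgiou, K., Magen, A., Tulsiani, M.: SDP gaps from pairwise independence. Theory of Computing **8** (2012)
4. Benjamini, I., Gurel-Gurevich, O., Peled, R.: On k-wise independent distributions and Boolean functions. arXiv:1201.3261 (2012)
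5. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
6. Cesa-Bianchi, N., Mansour, Y., Shamir, O.: On the complexity of learning with kernels. In: COLT (2015)
7. Cortes, C., Mohri, M., Rostamizadeh, A.: Algorithms for learning kernels based on centered alignment. Journal of Machine Learning Research **13** (2012)
8. Cristianini, N., Shawe-Taylor, J., Elisseeff, A., Kandola, J.: On kernel-target alignment. In: NeurIPS (2001)
9. Fernandez, M., Woodruff, D.P., Yasuda, T.: Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. In: ICML (2019)
10. Kivinen, J., Smola, A.J., Williamson, R.C.: Online learning with kernels. IEEE Transactions on Signal Processing **52** (2004)
11. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. In: NeurIPS (2018)
12. Li, J., Liao, S.: Worst-case regret analysis of computationally budgeted online kernel selection. Machine Learning **111** (2022)
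13. Li, J., Liao, S.: Improved kernel alignment regret bound for online kernel learning. In: AAAI (2023)
14. Li, J., Liao, S.: Learnability in online kernel selection with memory constraint via data-dependent regret analysis. Journal of Computer Science and Technology; arXiv:2407.00916 (2024)
15. Liao, S., Li, J.: High-probability kernel alignment regret bounds for online kernel selection. In: ECML PKDD (2021)
16. Seldin, Y., Bartlett, P., Crammer, K., Abbasi-Yadkori, Y.: Prediction with limited advice and multiarmed bandits with paid observations. In: ICML (2014)
17. Yang, T., Mahdavi, M., Jin, R., Yi, J., Hoi, S.C.H.: Online kernel selection: Algorithms and evaluations. In: AAAI (2012)

## Supplementary Material

### A Proofs of Theorem 1 and Corollary 1

Let $X_t\in[0,\gamma]$ be adapted, with conditional means $\bar X_t$, and let $\lambda\in(0,1]$. Each of the following inequalities holds for all prefixes at once, with probability at least $1-e^{-\Lambda}$:

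$$\sum X_t\le(1+\lambda)\sum\bar X_t+\frac{\gamma\Lambda}\lambda,\qquad \sum\bar X_t\le(1+\lambda)\Big(\sum X_t+\frac{\gamma\Lambda}\lambda\Big).\tag{8}$$

Indeed, the conditional mean of $e^{\pm\lambda X_t/\gamma}$ is at most $\exp((e^{\pm\lambda}-1)\bar X_t/\gamma)$. Apply Ville's inequality, and use $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

**Proof of Theorem 1.** Only $\kappa_{I_t}$ is evaluated before the prediction. The number of evaluations in a round is at most

$$(1+2\rho K+\Lambda)M\le84\Lambda^2\max\{1,\rho K\}\max\{\rho L,U^2\}\le B.$$

By (8) with parameter $1$, step 3 takes effect in some round with probability at most $Te^{-\Lambda}$. We analyze the algorithm without that step. We use (8) three more times, so the total failure probability is at most $(T+3)e^{-\Lambda}\le\delta$.

Let $f\in\mathbb H_i$ attain $L^*$. Write $\chi_{t,j}=\mathbb I_{j\in J_t}$, and define $c_{t,j}$ for all $j$ by the formula in step 4. Put $\hat L=\sum_t\chi_{t,i}\ell(f(\mathbf x_t),y_t)$. The losses of $f$ are at most $2U$, so (8) gives

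$$\hat L\le(1+\lambda)\rho L^*+2U\Lambda/\lambda.\tag{9}$$

Let $\mathcal M$ be the set of rounds in which $f_i$ is updated, and let $f_{t,i}$ be its value at the start of round $t$. For $\alpha\ge1$, telescoping $\|f_{t,i}-\alpha f\|^2$ gives

$$\sum_{t\in\mathcal M}y_t(\alpha f-f_{t,i})(\mathbf x_t)\le\frac{\alpha^2U^2}{2\lambda}+\frac{\lambda|\mathcal M|}2.$$

Since $y_tf(\mathbf x_t)\ge1-\ell(f(\mathbf x_t),y_t)$, it follows that

$$\sum_{t\in\mathcal M}\big(1-y_tf_{t,i}(\mathbf x_t)\big)+\Big(\alpha-1-\frac\lambda2\Big)|\mathcal M|\le\alpha\hat L+\frac{\alpha^2U^2}{2\lambda}.\tag{10}$$

The first sum is nonnegative. Take $\alpha=2$, and use (9) and $U^2/\lambda\le\max\{\rho L,U^2\}$. This gives

$$|\mathcal M|\le4\hat L+4U^2/\lambda\le20\Lambda\max\{\rho L,U^2\}<M.$$

So the cap never blocks an update of $f_i$, and $c_{t,i}=0$ in every explored round outside $\mathcal M$. Taking $\alpha=1+\lambda$ in (10), and using (3),

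$$\sum_t\chi_{t,i}c_{t,i}\le(1+\lambda)\hat L+2U^2/\lambda.\tag{11}$$

Let $\bar C=\sum_{t,j}p_{t,j}c_{t,j}$ and $\hat C=\sum_{t,j}p_{t,j}\chi_{t,j}c_{t,j}$. The exponential weights bound [5] for the losses $\chi_{t,j}c_{t,j}/2\in[0,1]$ states that

$$(1-e^{-\lambda})\hat C\le\lambda\sum_t\chi_{t,i}c_{t,i}+2\ln K.$$

Together with (8), this yields

$$\hat C\le(1+\lambda)\Big(\sum_t\chi_{t,i}c_{t,i}+\frac{2\Lambda}\lambda\Big),\quad \rho\bar C\le(1+\lambda)\Big(\hat C+\frac{2\Lambda}\lambda\Big),\quad \sum_tc_{t,I_t}\le(1+\lambda)\bar C+\frac{2\Lambda}\lambda.$$

Combining these with (9) and (11), the algorithm loses at most $(1+\lambda)^5L^*+O(\Lambda U^2/(\lambda\rho))$. Its regret is therefore

$$O\big(\Lambda(U\sqrt{L/\rho}+U^2/\rho)\big).$$

Let $\Psi_0$ be $\Psi$ with $B_0$ in place of $B$, and put $Z=KU^4/B_0$. Substituting $\rho$ and using $U^2\le B_0$, the regret is $O(\Lambda(U\Psi_0(L)+U^2+\sqrt{LZ}+Z))$. Finally, $\sqrt{LZ}\le\max\{L^{3/4}Z^{1/4},Z\}$ and $L^{3/4}Z^{1/4}\le U\Psi_0(L)$. ∎

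**Proof of Corollary 1.** Take $L=A$. If $U\Psi_0(A)\le A$, then $U^2\le\min\{A,B_0\}$ and $Z\le A$. So Theorem 1 applies, and both $U^2$ and $Z$ are at most $U\Psi_0(A)$. The regret is $\tilde O(U\Psi(A))$, and $U\Psi(A)\le A$.

Otherwise $A=\tilde O(U\Psi(A))$. Run Algorithm 1 with radius $1$. Some $v_i$ has norm at most $1$ and loss at most $A$. Since $\Psi(A)\le3A+K/B$, the total loss of the algorithm is $\tilde O(A+K/B)$. It is also at most $2T$. ∎

### B Proofs of Lemmas 1 and 2

For $k$ signs with sum $X$, the elementary symmetric polynomials of degrees two and three are

$$\tfrac12(X^2-k)\qquad\text{and}\qquad\tfrac16\big(X^3-(3k-2)X\big).\tag{12}$$

**Proof of Lemma 1.** (i) Let $X=\mathrm{sum}(u)$, $X'=\mathrm{sum}(u')$, $\Sigma=X+X'$ and $\Delta=X-X'$. Under $P$, let $\Sigma$ and $\Delta$ be independent, with the following laws.

- $\Sigma=\pm k$ with probability $1/k$ each, and $\Sigma=0$ otherwise.
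- $\Delta=\pm r$ with probability $1/3$ each, and $\Delta=\pm2r$ with probability $1/6$ each.

Then $X$ and $X'$ are even integers in $[-k,k]$. Draw $(u,u')$ uniformly given these sums. Since $\mathbb E\Sigma^2=\mathbb E\Delta^2=2k$, we have $\mathbb EX^2=\mathbb EX'^2=k$ and $\mathbb EXX'=0$. By (12) and exchangeability within each half, the coefficients of degree two vanish. Those of odd degree vanish by symmetry.

Let $P'=(1+\tau)P$, where $\tau=\tau_1(\Delta)\tau_2(\Sigma)$, $\tau_1$ is odd, $\tau_2$ is even, and

$$\tau_1(2r)=1,\quad \tau_1(r)=-\frac{2k-2}{5k-2},\quad \tau_2(0)=1,\quad \tau_2(k)=\frac{(k-1)(k-2)}{k^2-2k+2}.$$

Then $|\tau|\le1$, so $P'$ is a law with $P'\le2P$. The factor $1+\tau$ changes neither the law of $\Sigma$ nor the coefficients of even degree. In particular, $\mathbb E|\Sigma|=2$ under both laws. Direct calculation under $P$ gives

$$\mathbb E[\tau_1\Delta]=\frac{2kr}{5k-2},\qquad \mathbb E[\tau_1\Delta^3]=(6k-2)\mathbb E[\tau_1\Delta],\qquad \mathbb E[\tau_2\Sigma^2]=(2k-2)\mathbb E\tau_2.$$

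Put $\nu=\frac12\mathbb E_P[\tau\Delta]\ge\frac r5(1-\frac2k)\ge\frac r6$. Under $P'$ we have $\mathbb EX=\nu=-\mathbb EX'$, and

$$\mathbb E_{P'}X^3=\tfrac18\mathbb E_P[\tau(\Delta^3+3\Delta\Sigma^2)]=(3k-2)\nu,\qquad \mathbb E_{P'}X^2X'=\tfrac18\mathbb E_P[\tau(\Delta\Sigma^2-\Delta^3)]=-k\nu.$$

By (12), the coefficients with three signs from $u$, or two from $u$ and one from $u'$, vanish. The map $(u,u')\mapsto(-u',-u)$ preserves $P'$, which gives the other two cases.

(ii) By (12), the uniform law on vectors with sum $\mu$ has coefficients $-\alpha_2$ in degree two and $-\alpha_3$ in degree three, where

$$\alpha_2=\frac{k-\mu^2}{k(k-1)},\qquad \alpha_3=\frac{(3k-2)\mu-\mu^3}{k(k-1)(k-2)}.$$

As $\mu^2\le k/4$ and $4\mu\le k-2$, we have $0\le\alpha_3\le\alpha_2\le1/(k-1)$. Mix this law with the all-plus vector and the all-minus vector, with weights proportional to $1$, $(\alpha_2+\alpha_3)/2$ and $(\alpha_2-\alpha_3)/2$. The mixture is flat, and $\mathbb E|\mathrm{sum}(u)-\mu|\le\alpha_2(k+\mu)\le2$. It is symmetric when $\mu=0$. ∎

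**Proof of Lemma 2.** (i) Let $b=0$, and consider the pieces before the coins are tossed. The density of their law for $y=-1$ with respect to their law for $y=1$ differs from $1$ by at most $H\theta+\bar\mu/\nu$. This is at most $\eta$ by (6). The coins and addresses are independent of the label, so they preserve the bound.

(ii) Let $b=1$. By Lemma 1, $\mathbb E|h|\le2H+2$ when $y=1$, and $\mathbb E|h-\mu|\le2H+2+H\theta\mu$ when $y=-1$. In both cases,

$$\mathbb E\,\ell(f^*(\mathbf x),y)\le\mathbb E|f^*(\mathbf x)-y|\le\frac{4(H+1)}{\mu}+2H\theta\le\eta.$$

(iii) Only piece $H+1$ depends on $b$, and it lies on level $H$.

(iv) Suppose that $S$ has at most three coordinates on levels $\ge l-2$. Condition on the coins and on the choice of biased piece. The coefficient then factors over the pieces.

A piece that meets level $l-1$ or $l$ lies within levels $\ge l-2$, so it contains at most three coordinates of $S$. Its factor is zero unless it contains none, or it is biased and contains exactly one. At most one piece is biased. Hence $\hat\pi_{b,y}(S)=0$ unless $y=-1$ and $S$ has exactly one coordinate $j$ on levels $l-1$ and $l$ together.

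In that case $j$ is on level $l$. It belongs to piece $l$ or piece $l+1$, according to the coin of level $l$, and that piece must be the biased one. The set $S\setminus\{j\}$ lies on levels $\le l-2$, hence in pieces numbered at most $l-1$, which are then plain. Therefore

$$\hat\pi_{b,-1}(S)=\frac12\Big(-\frac{\theta\nu}k+\frac{\theta\nu}k\Big)\hat\pi_{b,1}(S\setminus\{j\})=0.$$

When $l=H$, the second term uses the identity in (6). ∎

### C Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** For the analysis, we *expose* the whole address vector of an example as soon as it takes part in a query with a nonempty answer, or in its $\lceil n/4\rceil$-th query. If both examples of a query qualify, we expose them one after the other. Every member of $R$ gets exposed. A coordinate of an exposed example is *forced* if it occurs in the answer that triggered the exposure.

The history consists of the answers and the exposed vectors. It restricts each unforced address of an example that is not yet exposed only through at most $n/2$ inequalities. Hence:

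(∗) Given the history and the addresses of all other examples, the unforced addresses of an unexposed example are independent, and each is uniform on at least $n/2$ values.

By (∗), a query involving an unexposed example has a nonempty answer with conditional probability at most $2D/n$. It returns two or more coordinates with conditional probability at most $2D^2/n^2$. So, except with probability $2c$, every example has at most one forced coordinate.

The expected number of exposed examples is at most $8q/n+4qD/n\le12cn/D$. By Markov's inequality, this number exceeds $n_0=\sqrt c\,n/D\le n$ with probability at most $12\sqrt c$.

Number the examples in order of exposure. Fix a set $V\subseteq\{1,\dots,\lfloor n_0\rfloor\}$ of size $v\ge1$. Call $(i,j)\in V\times[D]$ a *hit* if the $i$-th exposure occurs, its coordinate $j$ is unforced, and its $j$-th address equals that of an earlier member of $V$. Applying (∗) at successive exposures, any given $w$ pairs are all hits with probability at most $(2v/n)^w$.

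Suppose that the examples numbered by $V$ have $\mathrm{rep}\ge(2-\xi)v$ and at most one forced coordinate each. Then there are at least $w=\lceil(1-\xi)v\rceil$ hits. Since $v/2\le w\le v\le n$ and $n^\xi=e$, this has probability at most

$$\binom{vD}w\Big(\frac{2v}n\Big)^w\le(4eD)^v\Big(\frac vn\Big)^{(1-\xi)v}\le\Big(\frac{4e^2Dv}n\Big)^v.$$

There are at most $(en_0/v)^v$ sets $V$ of size $v$. The probability that (7) fails is thus at most

$$2c+12\sqrt c+\sum_{v\ge1}(4e^3\sqrt c)^v,$$

which is at most $0.01$ for small $c$. ∎

**Proof of Lemma 4.** We may assume that the algorithm is deterministic. A transcript $\omega$ occurs exactly when two independent events occur. One concerns only the addresses, and its probability does not depend on $b$. The other says that $z_{s,j}z_{t,j}=\sigma_e$ for each collision $e=(s,t,j)$ in the set $E$ of collisions recorded in $\omega$.

Expanding $\prod_{e\in E}\frac12(1+\sigma_ez_{s,j}z_{t,j})$, the second event has probability

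$$2^{-|E|}\sum_{F\subseteq E}\ \prod_{e\in F}\sigma_e\ \prod_t\hat\pi_{b,y_t}(S_t),\tag{13}$$

where $S_t=S_t(F)$ is the set of coordinates $j$ such that $t$ lies in an odd number of collisions of $F$ with coordinate $j$.

Suppose that $\omega$ arises from some signs and addresses satisfying (7). We claim that no term of (13) depends on $b$.

Assume that the term of some $F$ does. By Lemma 2(iii), some $S_t$ meets level $H$. The term is also nonzero for at least one $b$, so Lemma 2(iv) applies to every $S_t$. Let

$$W_l=\{t:S_t\text{ meets some level}\ge l\}\subseteq R.$$

Then $W_H\ne\emptyset$. For $l\ge2$, every $t\in W_l$ has at least four coordinates of $S_t$ on levels $\ge l-2$.

Fix a coordinate $j$ on a level $\ge l-2$ and an address $\alpha$. Collisions join examples with equal addresses. By the handshake lemma, the number of $t$ with $j\in S_t$ and $a_{t,j}=\alpha$ is even, say $2p$. All these examples lie in $W_{l-2}$. If $p\ge1$, they contribute at least $2p-1\ge p$ to $\mathrm{rep}(W_{l-2})$. Summing over $j$ and $\alpha$, and using (7),

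$$2|W_l|\le\mathrm{rep}(W_{l-2})<(2-\xi)|W_{l-2}|.$$

Hence $|W_{l-2}|>e^{\xi/2}|W_l|$. Iterating from $l=H$ gives $|W_0|>e^{\xi H/4}\ge n$, which contradicts $|R|\le n$. This proves the claim.

Thus every such transcript has the same probability for $b=0$ and $b=1$. By Lemma 3, these transcripts have total probability at least $0.99$. ∎

### D Proof of Theorem 2

Consider an algorithm that makes at most $Q$ evaluations. Let $E_1,\dots,E_K$ be events determined by the labels, the answers and its randomness. We claim that

$$\frac1K\sum_{i=1}^K\mathbb P_i(E_i)\le\frac1K\sum_{i=1}^K\mathbb P_0(E_i)+\frac Q{Kq}+0.01.\tag{14}$$

Given the labels and query access to block $i$, we can simulate the other blocks as decoys and run the algorithm. Abort if the number $Q_i$ of evaluations of $\kappa_i$ is about to exceed $q$. Lemma 4, applied to the event "$E_i$ or abort", gives

$$\mathbb P_i(E_i)\le\mathbb P_0(E_i)+\mathbb P_0(Q_i>q)+0.01.$$

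Since $\sum_iQ_i\le Q$, averaging over $i$ proves (14).

Let $E_i$ be the event that the output is $\kappa_i$. If each $\mathbb P_i(E_i)$ is at least $2/3$, then (14) and $K\ge2$ give $Q\ge Kq/7$.

For $\beta\in(0,1]$, let $f_\beta=(1-\beta)+\beta f^*=1-2\beta h/\mu$. Choose the largest $n$ with $\beta^2D^2n\le U^2$. By (5), $\|f_\beta\|^2\le2+U^2/2\le U^2$. Since $D$ is polylogarithmic in $n$, we have $q=\tilde\Omega((U/\beta)^4)$.

(a) Take uniform labels and $\beta=1$. Parts (ii) and (i) of Lemma 2 give the first two properties. By parts (iii) and (iv), the mean of each sign given the label does not depend on $b$. So all blocks have the same $\mathbb E[y\mathbf x]$, and hence the same expected alignment.

(b) Take $\mathbb P(y=-1)=1/3$, $\eta=1/6$ and $\beta=4\epsilon$. The constant function $1$ has risk $2/3$. By convexity, on the good block,

$$\mathbb E\,\ell(f_\beta(\mathbf x),y)\le\tfrac23(1-\beta)+\tfrac16\beta=\tfrac23-\tfrac\beta2.\tag{15}$$

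Given a decoy block, the odds of $y=-1$ are at most $(1+\eta)/2\le1$. So the conditional mean of $y$ is nonnegative. By (3), every function of that block has risk at least $1-\mathbb Ey=2/3$. The gap is at least $2\epsilon$, so the procedure must output the good kernel. ∎

### E Proof of Theorem 3

Instances consist of $K$ unit vectors of sufficiently large dimension, and $\kappa_i$ is the linear kernel on block $i$. We have $\mathcal R\le R_1+R_2+R_3+R_4$, where

$$R_1=\min\{A,U\sqrt A\},\quad R_2=\min\Big\{A,\frac{UA}{\sqrt B}\Big\},\quad R_3=\min\Big\{A,UA^{3/4}\Big(\frac KB\Big)^{1/4}\Big\},\quad R_4=\min\Big\{T,\frac KB\Big\}.$$

For each term we give a random sequence on which the regret is large with probability at least $1/2$. Averaging then gives a fixed sequence. Write $\bar y_t=\mathrm{clip}(\hat y_t)$.

**The term $R_4$.** Suppose that $R_4\ge\mathcal R/2$. Then $N=\min\{T,\lfloor K/(10B)\rfloor\}\ge16$ if $C$ is large. Draw the labels and $i^*$ uniformly. In round $t$, block $i^*$ is $y_t\mathbf e_0$ and every other block is $\mathbf e_t$, where these vectors are orthonormal. Then $\kappa_{i^*}$ has alignment $0$ and a competitor with zero loss. The other kernels have alignment $T-1$.

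Compare with the run in which all blocks are $\mathbf e_t$. That run is independent of $i^*$ and evaluates at most $K/10$ kernels in the first $N$ rounds. So the two runs agree on these rounds with probability at least $0.9$. In the comparison run, $\sum_ty_t\bar y_t$ is a martingale. By (3) and Azuma's inequality, its loss in $N$ rounds is at least $N-2\sqrt N\ge N/2$ with probability at least $1-e^{-2}$. The regret is thus $\Omega(R_4)$ with probability at least $1/2$.

**Padding.** From now on $R_4<\mathcal R/2$, so $A\ge\mathcal R/2$ is large. Put $N=\lfloor A/6\rfloor\ge4$. It suffices to construct the first $N$ rounds, together with $i^*$ and a linear competitor $f$ on block $i^*$ with $1\le\|f\|\le U$.

Indeed, in each later round let $y_t=1$, let block $i^*$ be $f/\|f\|$, and let the other blocks be new orthonormal vectors. The competitor has no further loss, so the regret against it cannot decrease. By Definition 1, the alignment of $\kappa_{i^*}$ is at most $4N\le A$. Every other kernel has alignment at least $T-N-1>4N$.

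**The term $R_1$.** Let all blocks equal $\mathbf e_t$, and draw uniform labels. Put $s=\min\{1,U/\sqrt N\}$ and $f=s\sum_{t\le N}y_t\mathbf e_t$. Then $2\le\|f\|\le U$, and $f$ loses $N-sN$. By Azuma's inequality and $s^2N\ge4$,

$$\mathbb P\Big[\sum_{t\le N}y_t\bar y_t\ge\tfrac34sN\Big]\le e^{-9/8}<\tfrac12.$$

Outside this event, the regret is at least $sN/4=\Omega(R_1)$.

**The term $R_2$.** Let $g=\lceil\log_2N\rceil\ge2$. Use the encoding (4) with $D=16g^2$ and $n=4BD$, and make all blocks equal. The examples are i.i.d. with $\mathbb P(y=-1)=1/3$. Given the label, the signs are independent, with mean $0$ if $y=1$ and mean $1/(2g)$ if $y=-1$.

Put $s=\frac1{2D}\min\{1,\frac U{2\sqrt n}\}$ and $f=1-s(h-4g)$. By (5), $2\le\|f\|^2\le2(9/8)^2+U^2/8\le U^2$. The values of $f$ lie in $[0,2]$. We have $\mathbb E[h\mid y=-1]=8g$, and

$$\mathbb E[(h-4g)_+\mid y=1]\le\frac{\mathbb E[h^2\mid y=1]}{16g}=g.$$

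So the risk of $f$ is at most $\frac23-\frac43gs+\frac23gs\le\frac23-s$.

Give the learner all past examples. A query involving $\mathbf x_t$ then reveals its signs on the colliding coordinates. Each unrevealed coordinate collides in the next query with conditional probability at most $1/(n-B)\le2/n$, independently of the other coordinates. So $g$ or more signs are revealed with probability at most $\binom{BD}g(2/n)^g\le2^{-g}\le1/N$.

When fewer signs are revealed, the posterior odds of $y_t=-1$ are at most $\frac12(1+\frac1{2g})^g<1$. The posterior mean of $y_t$ is then nonnegative. Hence $\mathbb E[y_t\bar y_t\mid\text{past}]\le\frac13+\frac2N$.

By the Azuma–Hoeffding inequality, with probability at least $1-2e^{-8}$, the learner loses at least $\frac23N-2-4\sqrt N$ and $f$ loses at most $(\frac23-s)N+6\sqrt N$. The regret is then at least $sN-12\sqrt N$, and $sN=\Omega(R_2/\ln^3T)$.

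**The term $R_3$.** We may assume $B\le KA$, since otherwise $R_3\le R_1$. Use i.i.d. examples from $\mathbb P_0,\dots,\mathbb P_K$ of Section 4, with $\mathbb P(y=-1)=1/3$ and $\eta=1/(6m)$. Let $n\ge8$ be the least integer with $Kq\ge20NB$. Then

$$D=O\big((m\ln T)^{O(1)}\big),\qquad n=O\big((1+\sqrt{NB/K})(m\ln T)^{O(1)}\big).$$

Put $s=\frac1D\min\{1,\frac U{2\sqrt n}\}$ and $f=1-sh$. By (5), $2\le\|f\|^2\le U^2$, and the values of $f$ lie in $[0,2]$. Moreover $f=f_\beta$ with $\beta=s\mu/2\in[2s,1]$. By (15), its risk on the good block is at most $\frac23-s$. Under each $\mathbb P_i$, it therefore loses at most $(\frac23-s)N+6\sqrt N$ with probability at least $1-e^{-8}$.

Now consider the learner under $\mathbb P_0$. Give it all past examples, and the whole of each block of $\mathbf x_t$ that it touches before predicting. There are at most $m$ such blocks, possibly chosen adaptively. By Lemma 2(i) and conditional independence, the posterior odds of $y_t=-1$ are at most $\frac12(1+\eta)^m\le1$. Hence $\mathbb E_0[y_t\bar y_t\mid\text{past}]\le\mathbb Ey_t=1/3$.

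Let $E$ be the event that the learner loses less than $\frac23N-4\sqrt N$ in the first $N$ rounds. By (3) and the Azuma–Hoeffding inequality, $\mathbb P_0(E)\le e^{-8}$. Apply (14) with $Q=NB$ and all $E_i=E$. For some $i^*$,

$$\mathbb P_{i^*}(E)\le e^{-8}+0.06.$$

Under $\mathbb P_{i^*}$, the regret is therefore at least $sN-10\sqrt N$ with probability at least $0.9$. By the bounds on $D$ and $n$, we have $sN=\Omega(R_3/(m\ln T)^{O(1)})$.

**Combining the terms.** Since $R_1\ge\sqrt A\ge\sqrt N$, the bound for $R_1$ covers the cases in which a subtracted multiple of $\sqrt N$ matters. The best of the last three constructions thus gives regret $\Omega(\max\{R_1,R_2,R_3\}/(m\ln T)^{O(1)})$. As $\max\{R_1,R_2,R_3\}\ge\mathcal R/6$, this is at least $\mathcal R/\Gamma$ for large $C$. ∎
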